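# Instance-Optimal Identity Testing with Samples and Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identity testing asks whether an unknown distribution $p$ on $N$ points equals a known distribution $q$ or is $\varepsilon$-far from it. We study the pair-conditional model, where the tester can sample from $p$ and can also *duel* two points, each of which wins with probability proportional to its mass. We determine the optimal number of queries for every $q$ with no atom above $1/2$, up to constant factors in that number and in $\varepsilon$. In particular, the worst case is $\Theta(\varepsilon^{-2}\sqrt{\log N/\log\log N})$, and the hardest product distributions on $\{0,1\}^d$ cost $\Theta(\varepsilon^{-2}d^{1/5})$. When duels are restricted to the edges of an arbitrary graph, we show that a semidefinite program determines the cost, up to factors polylogarithmic in the cost itself.

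## 1 Introduction

Identity testing is a basic problem of statistical inference. Given a known distribution $q$ and access to an unknown distribution $p$, the goal is to tell $p=q$ from $\|p-q\|_1\ge\varepsilon$. The problem arises when validating a sampler, a generative model or a model of consumer choice. For example, $p(x)$ may be the market share of product $x$, and $q$ a forecast. When only samples are available, Valiant and Valiant (2017) found the optimal cost for every $q$. It is governed by a truncated $2/3$-norm of $q$ and can be as large as $\sqrt N/\varepsilon^2$.

A second kind of experiment is often possible. In the Luce choice model, a customer offered only $x$ and $y$ picks $x$ with probability $p(x)/(p(x)+p(y))$. Samples together with such duels form the pair-conditional model of Canonne, Ron and Servedio (2015). They tested uniformity with $\tilde O(\varepsilon^{-2})$ queries and any $q$ with $\tilde O(\varepsilon^{-4}\log^4N)$ queries, and built a $q$ that needs $\Omega(\sqrt{\log N/\log\log N})$. Narayanan (2021) improved the worst-case bounds to
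$$\tilde O\big(\varepsilon^{-2}\sqrt{\log N}\big)\qquad\text{and}\qquad\Omega\Big(\varepsilon^{-2}\sqrt{\log N/\log(\varepsilon^{-1}\log N)}\Big).$$
These results leave open the counterpart of the Valiant–Valiant theorem: *how does the cost depend on $q$?* We know of no matching bounds even for Zipf's law or for a product of biased coins.

The natural approach groups points whose $q$-masses agree within a factor of two, and then uses duels inside groups and samples across them. This can be wasteful, because a chain of duels can also compare distant groups, at a price that grows with its length. We place the points in a space where distance measures this price. The optimal groups then have widths that adapt to the nearby mass.

**Our contributions.** Section 3 gives the Bin-Duel (BD) algorithm, with a guarantee for each $q$, and extends the guarantee to an arbitrary graph of allowed duels. Section 4 evaluates these guarantees in several examples. Section 5 proves lower bounds for each instance against all adaptive testers. They match up to constants when all duels are allowed, and up to logarithms of the budget on every graph.

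**Related Works.** Conditional sampling was introduced by Canonne, Ron and Servedio (2015) and Chakraborty et al. (2016). With arbitrary conditioning sets, identity testing costs $\tilde O(\varepsilon^{-2})$ for all $q$ (Falahatgar et al., 2015). With subcubes of $\{0,1\}^d$, uniformity testing costs $\tilde\Theta(\sqrt d/\varepsilon^2)$ (Canonne et al., 2021). Duels along hypercube edges form the coordinate oracle. For that oracle, Blanca et al. (2023) give efficient testers under approximate tensorization of entropy, and Gay et al. (2025) treat mixtures of such distributions. Learning from restricted conditional queries is studied by Chierichetti et al. (2026) and Kleinberg et al. (2026).

We use several known ideas. Bins of varying width appear in local minimax testing of Lipschitz densities (Balakrishnan and Wasserman, 2019), and our greedy choice of centers follows Mettu and Plaxton (2003). We use Levin's work-investment strategy (see Goldreich, 2017) and Ingster's mixture method (Ingster and Suslina, 2003). Duality between edge weights and Euclidean embeddings appears in Ball (1992) and Sun et al. (2006).

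## 2 Problem Setup

Let $p,q$ be distributions on a set $\Omega$ of size $N$, and let $G=(\Omega,E)$ be a graph. The tester knows $q$ and $G$. So that every duel is defined, we assume that all probabilities are positive; they may be arbitrarily small. We write $r=p/q$. The letters $c,C$ and all $O(\cdot)$ terms denote universal positive constants.

**Types of queries.** Each query is one of the following, chosen adaptively.

- **Samples:** the tester receives an independent draw from $p$.
- **Duels:** the tester picks $\{x,y\}\in E$. It receives $x$ with probability $p(x)/(p(x)+p(y))$ and $y$ otherwise, independently of the past.

The complete graph gives the pair-conditional model, the hypercube gives the coordinate oracle, and the empty graph gives the classical model.

**The testing goal.** An *$\varepsilon$-tester* accepts with probability at least $2/3$ if $p=q$, and rejects with probability at least $2/3$ if $\|p-q\|_1\ge\varepsilon$. Let $Q(q,G,\varepsilon)$ be the least worst-case number of queries of an $\varepsilon$-tester. We omit $G$ when it is complete.

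### 2.1 Problem Complexity

**Lengths and embeddings.** Give the pair $e=\{x,y\}$ the length
$$\ell_e=\ell(x,y)=\frac{q(x)+q(y)}{\sqrt{q(x)q(y)}}\ \ge 2 .$$
Roughly, $T$ duels on $e$ detect a relative difference of $\ell_e/\sqrt T$ between $r(x)$ and $r(y)$. A map $z$ from $\Omega$ to a Euclidean space is *admissible* if $\|z(x)-z(y)\|\le\ell(x,y)$ on every edge.

**Critical distance.** Fix a budget $T\ge2$ and a map $z$. For a point $a$ of the space, define
$$B(a,s)=\{y\in\Omega:\|z(y)-a\|\le s\sqrt T\},$$
$$u_\varepsilon(a)=\min\Big(1,\ \min\{s>0:\ T^2\varepsilon\, s^3\,q(B(a,s))\ge1\}\Big).$$
For $x\in\Omega$ we write $B(x,s)$ and $u_\varepsilon(x)$ when $a=z(x)$. For $\lambda\ge1$ we have $u_\varepsilon\le u_{\varepsilon/\lambda}\le\lambda^{1/3}u_\varepsilon$, so $u_\varepsilon$ is continuous and nonincreasing in $\varepsilon$. Hence
$$\mathbb E_{x\sim q}\,u_\varepsilon(x)=\varepsilon$$
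has a unique solution $\varepsilon=\psi_T(z)\in(0,1]$. We write $u$ for $u_\varepsilon$ at this solution, and set
$$\Psi_T(q,G)=\sup\{\psi_T(z): z\text{ admissible}\}.$$
Informally, $u(x)$ is the relative error that can be hidden at $x$ from both kinds of query.

**The level embedding.** For the complete graph, one explicit map suffices. The *level* of $x$ is $j(x)=\lfloor\log_2(1/q(x))\rfloor$. Let $j_1<\dots<j_m$ be the levels that occur. Define $z^*:\Omega\to\mathbb R$ by sending level $j_i$ to $a_i$, where
$$a_1=0,\qquad a_{i+1}=a_i+\tfrac15\,2^{(j_{i+1}-j_i)/2}.$$
Put $\psi_T^*=\psi_T(z^*)$.

**A semidefinite form.** For $T>0$, let $\Gamma_T(q,G)$ be the maximum of $\mathbb E_{x\sim q}\|v_x\|$ over vectors $(v_x)_{x\in\Omega}$ satisfying
$$\|v_x\|\le1,\qquad \|v_x-v_y\|\le\frac{\ell(x,y)}{\sqrt T}\ \text{ on }E,\qquad \mathbb E_{x,y\sim q}\langle v_x,v_y\rangle^2\le\frac1{T^2}.$$
This is a semidefinite program in the Gram matrix. Section 4 relates it to $\Psi_T$.

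## 3 The Bin-Duel (BD) Algorithm

Section 3.1 describes the algorithm, and Section 3.2 states its guarantees.

### 3.1 Algorithm Description

BD checks the masses of certain bins with samples, and checks that $r$ is nearly constant within bins with duels.

**Bins.** Given $z$, scan the points in nondecreasing order of $u$. Make $x$ a *center* unless an earlier center lies in $B(x,2u(x))$. Let $\hat x$ be a center nearest to $x$ under $z$. The bin $I_0$ consists of all $x$ with $u(\hat x)=1$. The other bins $I_1,I_2,\dots$ group the remaining points by their center.

**Probes.** For $z=z^*$, fix a path $\gamma(x)$ from $x$ to $\hat x$ that passes, in order, through one point of each occurring level strictly between theirs. The path is empty if $x=\hat x$. A *probe* draws $x\sim(p+q)/2$ and returns at most one edge, choosing each $e\in\gamma(x)$ with probability $\ell_e/(33\sqrt T)$. Appendix A.2 shows that these probabilities sum to at most one.

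> **Algorithm 1: Bin-Duel** (input $q,T$)
> 1. Set $\psi=\psi_T^*$ and $K=\lfloor\log_2\sqrt T\rfloor$. Run Bin-Test$(z^*)$.
> 2. For $k=0,\dots,K$, let $b_k=(k+1)^{-2}+(K-k+1)^{-2}$ and make $n_k=\lceil5\cdot2^k/(\psi b_k)\rceil$ probes. On each returned edge $e$, run Coin-Test$(e,\,2^k/\sqrt T,\,10^{-4}4^{-k})$.
> 3. Reject if a test rejects, or if step 2 would need more than $CT$ duels. Otherwise accept.

> **Algorithm 2: Bin-Test$(z)$**
> 1. Set $\psi=\psi_T(z)$. Apply the Valiant–Valiant tester, with distance $\psi$ and error $0.005$, to the bin indices of samples.
> 2. Reject if it rejects, or if the mean of $u$ over $\lceil C/\psi\rceil$ samples exceeds $1.5\psi$.

> **Algorithm 3: Coin-Test$(e,\delta,\beta)$**
> 1. Duel $e$ a total of $\lceil32/\delta^2\rceil$ times. Raise a flag if the win rate differs from its expectation under $q$ by more than $\delta/(2\ell_e)$.
> 2. Repeat $\lceil C\log(1/\beta)\rceil$ times, and reject if most repetitions raise a flag.

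On a general graph there is no canonical embedding. There we keep Bin-Test, replace the paths by the Green's function of a weighted version of $G$, and choose the weights and the embedding by a minimax argument.

### 3.2 Theoretical Analysis

**Theorem 1.** *On the complete graph, for every $q$ and $T\ge2$, BD makes $O(T)$ queries and is a $1600\,\psi_T^*$-tester.*

**Theorem 2.** *For every $q$, $G$ and $T\ge2$, we have $Q(q,G,90\,\Psi_T(q,G))=O(T\log^3T)$.*

**Remark.** Neither bound loses a factor depending on $N$. This matters because the whole cost on the complete graph is $o(\log N)$ for fixed $\varepsilon$. Both testers use two rounds, first all samples and then all duels. The tester of Theorem 2 is not explicit, and we make no claim about its running time.

## 4 Implications in Special Cases

We first show that the semidefinite program can replace $\Psi_T$, and give two bounds on $\psi_T^*$.

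**Proposition 3.** *For every $q$, $G$ and $T\ge2$, we have $\frac13\Gamma_T\le\Psi_T\le3\,\Gamma_{T/(C\log T)}$.*

**Proposition 4.** *For every $q$ and $T\ge2$:*

1. *$T(\psi_T^*)^2=O(\sqrt{\log N/\log\log N})$ if $N\ge16$;*
2. *$T(\psi_T^*)^2=O\big((1+\operatorname{Var}_q z^*)^{1/5}\big)$.*

**Example 1 (arbitrary distributions).** Every $q$ has $Q(q,\varepsilon)=O(\varepsilon^{-2}\sqrt{\log N/\log\log N})$.

**Example 2 (Zipf's law).** If $q(i)\propto1/i$ on $\{1,\dots,N\}$, then $Q(q,\varepsilon)=O(\varepsilon^{-2}\log^{2/5}N)$.

For the next two examples, let $\Omega=\{0,1\}^d$. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $I-P$, where $P$ is the Glauber dynamics of $q$, which resamples a random coordinate given the others.

**Example 3 (rapid mixing).** We have $Q(q,\varepsilon)=O(\varepsilon^{-2}\lambda_2^{-1/5})$. For every product distribution this is $O(\varepsilon^{-2}d^{1/5})$, whereas the earlier worst-case bound gives $\tilde O(\varepsilon^{-2}\sqrt d)$.

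**Example 4 (coordinate oracle).** If $G$ is the hypercube, then for every $1\le k<2^d$,
$$Q(q,G,\varepsilon)=\tilde O\big(\varepsilon^{-2}(\sqrt k+1/\lambda_{k+1})\big),$$
where $\tilde O$ hides logarithms of its argument. So for query complexity in $\ell_1$ distance, a spectral gap after $k$ slow modes suffices, and entropy tensorization is not needed.

All proofs are in the appendix.

## 5 Lower Bounds

We give a lower bound for each instance, and then apply it to the examples.

### 5.1 An Instance-Wise Lower Bound

**Theorem 5.** *Suppose $\max_xq(x)\le1/2$ and $T\ge2$. Then:*

1. *$Q(q,c\,\psi_T^*)\ge cT$;*
2. *$Q(q,G,c\,\Psi_T(q,G))\ge cT/\log^3T$ for every graph $G$.*

With Theorem 1, this shows that the smallest distance testable with $T$ pair-conditional queries is $\psi_T^*$, up to constant factors in the distance and the budget. With Theorem 2 and Proposition 3, it shows the same for $\Gamma_T$ on every graph, with a polylogarithmic factor in the budget. The assumption on $\max_x q(x)$ is used only when the critical distance is $O(T^{-1/2})$.

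### 5.2 Optimality in the Examples

**Corollary 6.** *For all $0<\varepsilon\le c$, $N\ge16$ and $d\ge2$:*

1. *the maximum of $Q(q,\varepsilon)$ over all $q$ on $N$ points is $\Theta(\varepsilon^{-2}\sqrt{\log N/\log\log N})$;*
2. *Zipf's law has $Q(q,\varepsilon)=\Theta(\varepsilon^{-2}\log^{2/5}N)$;*
3. *$q=\mathrm{Bernoulli}(1/3)^{\otimes d}$ has $Q(q,\varepsilon)=\Theta(\varepsilon^{-2}d^{1/5})$.*

In particular, the original lower bound of Canonne, Ron and Servedio (2015) is tight for fixed small $\varepsilon$.

## 6 Conclusion

We characterized identity testing with samples and duels for each reference distribution and each comparison graph. For general graphs, it remains open to remove the logarithmic factors and to construct the tester efficiently. Another question is whether larger conditioning sets, such as subcubes, admit a similar characterization.

## A Proofs

### A.1 Preliminary Lemmas

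Write $\|w\|_{2/3}=(\sum_iw_i^{2/3})^{3/2}$. We use the following consequence of Valiant and Valiant (2017). For any known finite distribution $w$ and $\varepsilon\le1$, $O(\|w\|_{2/3}/\varepsilon^2)$ samples suffice to test identity to $w$ at $\ell_1$ distance $\varepsilon$, with any fixed error probability.

**Lemma 7.** *Let $z$ be any map and $\psi=\psi_T(z)$.*

- *(a) $\psi\ge T^{-1/2}$, and $u$ is $T^{-1/2}$-Lipschitz and bounded away from zero.*
- *(b) If $s<u(a)$, then $u(a)^3q(B(a,s))\le1/(T^2\psi)$.*
- *(c) $u(a)^2q(B(a,u(a)/2))\le\sqrt2/T$.*
- *(d) $\|z(x)-z(\hat x)\|\le2u(x)\sqrt T$, $\ q(I_0)\le3\psi$, and $\|(q(I_i))_i\|_{2/3}\le8T\psi^2$.*

*Proof.* (a) Everywhere $u\ge\min(1,(T^2\psi)^{-1/3})$. Averaging gives $\psi\ge T^{-1/2}$. The Lipschitz property follows from $B(a,s)\subseteq B(b,s+\|a-b\|/\sqrt T)$.

(b) For $s\le s'<u(a)$ we have $T^2\psi s'^3q(B(a,s))<1$. Let $s'$ increase to $u(a)$.

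(c) Let $w$ be the mass of the ball. On it $u\ge u(a)/2$, so $u(a)w\le2\psi$. Multiplying by (b) gives $u(a)^4w^2\le2/T^2$.

(d) The first claim holds by construction. With (a), it gives $u(\hat x)\le3u(x)$. So $u\ge1/3$ on $I_0$, and $q(I_0)\le3\psi$.

Distinct centers $y,y'$ are more than $2\max(u(y),u(y'))\sqrt T$ apart. Hence a bin $I_i$ with $i\ge1$ and center $y$ contains $B(y,u(y))$, which gives $T^2\psi\,u(y)^3q(I_i)\ge1$. Therefore
$$\sum_{i\ge1}q(I_i)^{2/3}\le(T^2\psi)^{1/3}\,\mathbb E_q\,u(\hat x)\le3(T\psi^2)^{2/3}.$$
The bin $I_0$ adds at most $1\le(T\psi^2)^{2/3}$, and $4^{3/2}=8$. ∎

Say that $p$ *fits* $z$ if $\sum_i|p(I_i)-q(I_i)|<\psi$ and $\mathbb E_pu\le2\psi$. Lemma 7, the Valiant–Valiant bound and a Chernoff bound give the following.

**Lemma 8.** *Bin-Test$(z)$ uses $O(T)$ samples. With probability at least $0.99$, it accepts if $p=q$ and rejects if $p$ does not fit $z$.*

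We will also use
$$\sum_{x\in I_0}|p(x)-q(x)|\le|p(I_0)-q(I_0)|+6\psi.\tag{1}$$

For $e=\{x,y\}$ define
$$D_e=\frac{|r(x)-r(y)|}{r(x)+r(y)},\qquad\delta_e=\frac{D_e}{\ell_e}.$$

**Lemma 9.** *With probability at least $1-\beta$, Coin-Test$(e,\delta,\beta)$ accepts if $p=q$ and rejects if $\delta_e\ge\delta$. Moreover, the laws $q_e,p_e$ of one duel satisfy*
$$\mathrm{KL}(q_e\|p_e)\le\frac{(r(x)-r(y))^2}{\ell_e^2\,r(x)r(y)}.\tag{2}$$

*Proof.* Let $\alpha,\alpha'$ be the probabilities that $x$ wins under $q$ and $p$. Put $\rho=\alpha r(x)+(1-\alpha)r(y)$. Then
$$\alpha(1-\alpha)=\ell_e^{-2},\qquad\alpha'-\alpha=\frac{r(x)-r(y)}{\ell_e^2\rho},\qquad\alpha'(1-\alpha')=\frac{r(x)r(y)}{\ell_e^2\rho^2}.$$
Bounding KL by $\chi^2$ gives (2).

Let $n=\lceil32/\delta^2\rceil$. If $p=q$, Chebyshev's inequality bounds the probability of a flag by $4/(n\delta^2)\le1/8$. If $\delta_e\ge\delta$, then $\Delta=|\alpha'-\alpha|\ge\delta/\ell_e$ and $\ell_e\le1/\delta$. One duel has variance at most $\ell_e^{-2}+\Delta$. So the probability of no flag is at most
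$$\frac{4(\ell_e^{-2}+\Delta)}{n\Delta^2}\le\frac8{n\delta^2}\le\frac14.$$
The majority vote reduces both errors to $\beta$. ∎

### A.2 Proof of Theorem 1

Suppose the levels of $x$ and $y$ differ by $\Delta$. The ratio of the larger mass to the smaller is between $2^{\Delta-1}$ and $2^{\Delta+1}$. The partial sums of the level gaps between them are distinct integers in $[1,\Delta]$. Hence
$$|z^*(x)-z^*(y)|\le\tfrac15\sum_{k=1}^\Delta2^{k/2}\le2^{(\Delta-1)/2}\le\ell(x,y)\le3\cdot2^{\Delta/2}.\tag{3}$$
In particular, $z^*$ is admissible. By (3) and Lemma 7(d), the path $\gamma(x)$ has length at most
$$3+15|z^*(x)-z^*(\hat x)|\le3+30u(x)\sqrt T\le33\sqrt T.$$
So probes are well defined. If $\mathbb E_pu\le2\psi$, a probe returns an edge with probability at most $(3\psi+45\psi)/33\le2\psi$.

**Cost and completeness.** The probes use at most $\sum_kn_k=O(2^K/\psi)=O(T)$ samples, since $1/b_k\le(K-k+1)^2$.

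If $p=q$, the expected number of edges returned at scale $k$ is at most $2\psi n_k\le12\cdot2^k(k+1)^2$. Each costs $O(T4^{-k}(k+1))$ duels, so the expected total is $O(T)$. For large $C$, the limit in step 3 is exceeded with probability at most $0.01$. Some Coin-Test rejects with probability at most $12\cdot10^{-4}\sum_k2^{-k}(k+1)^2<0.02$. With Lemma 8, BD accepts with probability at least $0.96$.

**Soundness.** Let $\|p-q\|_1\ge1600\psi$. By Lemma 8 we may assume that $p$ fits $z^*$. Put $t=(p-q)/(p+q)$. Across an edge $e=\{x,y\}$,
$$|t(x)-t(y)|=\frac{2|r(x)-r(y)|}{(1+r(x))(1+r(y))}\le2D_e.$$
For $i\ge1$ let $R_i=\sum_{x\in I_i}(p+q)(x)\,|t(x)-t(\hat x)|$. If $y$ is the center of $I_i$, then
$$\sum_{x\in I_i}|p(x)-q(x)|\le|t(y)|\,(p+q)(I_i)+R_i\le|p(I_i)-q(I_i)|+2R_i.$$
Let $\delta$ be the value of $\delta_e$ on the edge returned by a probe, or $0$ if none is returned. The triangle inequality along the paths gives $\sum_iR_i\le132\sqrt T\,\mathbb E\delta$. With (1),
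$$\|p-q\|_1\le7\psi+264\sqrt T\,\mathbb E\delta.$$
Thus $\sqrt T\,\mathbb E\delta>6\psi$. On the other hand, since $\delta\le1$,
$$\sqrt T\,\mathbb E\delta\le2\psi+\sum_{k=0}^K2^k\Pr[\delta>2^k/\sqrt T].$$
Because $\sum_kb_k<4$, some $k$ has $\Pr[\delta>2^k/\sqrt T]>\psi b_k2^{-k}$. At that scale, such an edge is found and rejected with probability at least $1-e^{-5}-10^{-4}$. ∎

### A.3 Proof of Theorem 2

Write $\Psi=\Psi_T(q,G)\in[T^{-1/2},1]$, and let
$$\mathcal P=\Big\{\pi\in\mathbb R_{\ge0}^E:\sum_e\pi_e\le T\Psi^2\Big\}.$$
For $\pi\in\mathcal P$ and $g:\Omega\to\mathbb R$, define
$$\mathcal E_\pi(g)=\sum_{e=\{x,y\}}\frac{\pi_e}{\ell_e^2}(g(x)-g(y))^2,\qquad J_\pi(p)=\min_g\ \mathbb E_q(g-\sqrt r)^2+\mathcal E_\pi(g).$$
We first show that duels detect a large value of $J_\pi(p)$. The difficulty is that $r$ may be huge on a set of tiny $q$-mass, so the edges to duel must depend on the samples.

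**Lemma 10.** *Let $r,r'>0$ and $\phi,\phi'\ge0$ be numbers. Put $t=\frac{r-\phi}{r+\phi}$ and $g=\sqrt r\,(1-t)$, define $t',g'$ likewise, and let $D=\frac{|r-r'|}{r+r'}$. Then*
$$(\phi-\phi')(t-t')+\tfrac18(g-g')^2\le9(\phi+\phi')D^2 .$$

*Proof.* We have $|t|\le1$ and $0\le g\le\sqrt\phi$. So the left side is at most $\frac{17}8(\phi+\phi')$, which settles the case $D\ge1/2$.

Now let $D<1/2$ and, by symmetry, $r\ge r'$. Put
$$\bar r=\tfrac{r+r'}2,\qquad\bar\phi=\tfrac{\phi+\phi'}2,\qquad X=r\phi'-r'\phi,\qquad Z=(r+\phi)(r'+\phi').$$
Then $t-t'=2X/Z$ and $\bar r(\phi-\phi')=2\bar r\bar\phi D-X$. Also $Z\ge2r'\bar\phi\ge\bar r\bar\phi$. Using $2X(a-X)\le a^2-X^2$,
$$(\phi-\phi')(t-t')=\frac{2X(2\bar r\bar\phi D-X)}{\bar rZ}\le4\bar\phi D^2-\frac{X^2}{\bar rZ}.$$
Next, $g-g'=g(1-\sqrt{r'/r})+\sqrt{r'}(t'-t)$. Since $1-\sqrt{r'/r}\le2D$ and $Z\ge rr'\ge\bar rr'$,
$$(g-g')^2\le8\phi D^2+\frac{8X^2}{\bar rZ}.$$
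Adding one eighth of this to the previous bound proves the lemma. ∎

Let $L$ be the Laplacian with $g^\top Lg=\mathcal E_\pi(g)$, and let $M=(\operatorname{diag}(q)+L)^{-1}$. This inverts a positive definite matrix with nonpositive off-diagonal entries, so $M$ is symmetric and entrywise nonnegative. Also $Mq=\mathbf 1$. For $e=\{y,y'\}$ set
$$w(x,e)=\pi_e(M_{xy}+M_{xy'}),\qquad Y(x)=\sum_ew(x,e)\,\delta_e^2 .$$
The tester knows $w$, and $\mathbb E_{x\sim q}w(x,e)=2\pi_e$.

**Lemma 11.** *$J_\pi(p)\le72\,\mathbb E_{x\sim p}\min(1,Y(x))$.*

*Proof.* Let $A=\{Y\le1\}$ and $\phi=M(p\mathbf 1_A)\ge0$. Define $t$ and $g$ pointwise from $r$ and $\phi$ as in Lemma 10. Summing that lemma with weights $\pi_e/\ell_e^2$ gives
$$t^\top L\phi+\tfrac18\mathcal E_\pi(g)\le9\sum_{e=\{y,y'\}}\pi_e(\phi(y)+\phi(y'))\delta_e^2=9\sum_{x\in A}p(x)Y(x).$$
Since $L\phi=p\mathbf 1_A-q\phi$ and $(g-\sqrt r)^2=rt^2\le(r-\phi)t$,
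$$t^\top L\phi\ge\mathbb E_q[(r-\phi)t]-p(A^c)\ge\mathbb E_q(g-\sqrt r)^2-p(A^c).$$
Combine the two displays and use $g$ in the definition of $J_\pi$. ∎

**Lemma 12.** *For each $\pi\in\mathcal P$ there is a test with $O(T\log^3T)$ queries that, with probability at least $0.99$, accepts if $p=q$ and rejects if $J_\pi(p)\ge\Psi^2/15$.*

*Proof.* Draw $m=\lceil C/\Psi^2\rceil=O(T)$ samples $X_i$, and let $W_e=\sum_iw(X_i,e)$. If $p=q$, then $\mathbb E\sum_eW_e\le2mT\Psi^2=O(T)$. Reject if $\sum_eW_e>C'T$, where $C'\ge1$ makes this event have probability at most $0.001$ under $q$.

Otherwise, a *draw* returns $e$ with probability $W_e/(C'T)$, and nothing with the remaining probability. Let $\delta$ be the value of $\delta_e$ on the returned edge, or $0$. Put $K=\lceil\log_2(2C'T)\rceil$. For each $k=1,\dots,K$, make $\lceil28KC'T2^{-k}\rceil$ draws. Run Coin-Test on each returned edge with threshold $2^{-k/2}$, and with error $0.001$ divided by the total number of draws. This costs $O(T\log^3T)$ duels, and $q$ is accepted with probability at least $0.99$.

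Suppose $J_\pi(p)\ge\Psi^2/15$. For large $C$, Lemma 11 and a Chernoff bound give $\sum_iY(X_i)\ge1$ with probability at least $0.999$. Given such samples, either the test has already rejected or $\mathbb E\delta^2\ge1/(C'T)$. Since
$$\delta^2\le2^{-K}+\sum_{k=1}^K2^{1-k}\mathbf 1\{\delta^2>2^{-k}\},$$
some $k$ then has $\Pr[\delta^2>2^{-k}]\ge2^k/(4KC'T)$. Such an edge is drawn at that scale with probability at least $1-e^{-7}$, and is then rejected with probability at least $0.999$. ∎

**Reduction to a prior.** There are finitely many deterministic two-round strategies with a given budget. By the minimax theorem, it suffices to prove the following. For every finitely supported prior $\mu$ on $\{p:\|p-q\|_1\ge90\Psi\}$, some test with $O(T\log^3T)$ queries satisfies
$$\mathbb E_\mu\Pr_p[\text{reject}]-\Pr_q[\text{reject}]\ge0.05.\tag{4}$$
Indeed, one randomized test then has this advantage for every such $p$. Its rejection probability under $q$ is known, so $O(1)$ parallel repetitions give a tester.

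Fix $\mu$. Let $\omega(J)=J/(J+\Psi^2)$, and let $\pi\in\mathcal P$ maximize $V=\mathbb E_\mu\,\omega(J_\pi(p))$.

**Case 1: $V\ge1/8$.** With $\mu$-probability at least $1/16$ we have $\omega\ge1/16$, that is, $J_\pi(p)\ge\Psi^2/15$. Lemma 12 gives (4), because $0.99/16-0.01>0.05$.

**Case 2: $V<1/8$.** The minimizer defining $J=J_\pi(p)$ is $g_p=M(q\sqrt r)$, which is smooth in $\pi$. Hence $\partial J/\partial\pi_e=(g_p(x)-g_p(y))^2/\ell_e^2$ for $e=\{x,y\}$. Moving $\pi$ toward the vertex $T\Psi^2\mathbf 1_e$ of $\mathcal P$ cannot increase $V$, so
$$T\Psi^2\,\mathbb E_\mu\Big[\omega'(J)\frac{(g_p(x)-g_p(y))^2}{\ell_e^2}\Big]\le\mathbb E_\mu[\omega'(J)\mathcal E_\pi(g_p)]\le\mathbb E_\mu[\omega'(J)J]\le V<\tfrac18 .$$
Call $p$ *smooth* if $J\le\Psi^2$. Smooth distributions have $\mu$-mass at least $3/4$, and they satisfy $\omega'(J)\ge1/(4\Psi^2)$. It follows that
$$z(x)=\big(\sqrt T\,g_p(x)\,\mathbf 1\{p\text{ smooth}\}\big)_p\in L^2(\mu)$$
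is admissible. Therefore $\psi_T(z)\le\Psi$.

Form the bins of $z$ and put $\hat g_p(x)=g_p(\hat x)$. By Lemma 7(d),
$$\mathbb E_\mu\Big[\mathbf 1\{p\text{ smooth}\}\,\mathbb E_q\frac{(g_p-\hat g_p)^2}u\Big]\le4\,\mathbb E_qu\le4\Psi.$$
So with $\mu$-probability at least $1/2$, $p$ is smooth and $\mathbb E_q[(g_p-\hat g_p)^2/u]\le16\Psi$.

Suppose that such a $p$ fits $z$, and drop the subscript. Since $\mathbb E_q(g-\sqrt r)^2\le\Psi^2$, we have
$$\mathbb E_q|r-g^2|\le3\Psi,\qquad\mathbb E_q[ug^2]\le2\mathbb E_pu+2\Psi^2\le6\Psi.$$
Pointwise, $|g^2-\hat g^2|\le ug^2+2(g-\hat g)^2/u$. Hence $\mathbb E_q|r-\hat g^2|\le41\Psi$. For $i\ge1$, the function $\hat g$ is constant on $I_i$, so
$$\sum_{x\in I_i}|p(x)-q(x)|\le|p(I_i)-q(I_i)|+2\sum_{x\in I_i}q(x)|r(x)-\hat g(x)^2|.$$
With (1), this gives $\|p-q\|_1\le89\Psi$, a contradiction. Thus at least half of $\mu$ does not fit $z$, and Bin-Test$(z)$ satisfies (4). ∎

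### A.4 Proof of Theorem 5

**Small critical distance.** Since $\max_x q(x)\le1/2$, some set $A$ has $q(A)\in[1/4,3/4]$. Take $r=1+(\mathbf 1_A-q(A))/(2\sqrt T)$. Then $\|p-q\|_1\ge3/(16\sqrt T)$. Each sample contributes KL divergence at most $\mathbb E_q[(r-1)^2/r]\le1/T$, and by (2) each duel contributes at most $1/T$. The chain rule and Pinsker's inequality show that $T/100$ queries do not suffice.

This proves both parts when the critical distance is $O(T^{-1/2})$. Below we assume $\psi\ge C_0/\sqrt T$ for a large constant $C_0$. In particular, $T\ge C_0^2$.

In each part we construct a random $p$ that is $c\psi$-far from $q$ with probability at least $0.99$. We then show that the tester's rejection probabilities under $q$ and under this random $p$ differ by at most $0.1$. A valid tester needs a difference of at least $0.99\cdot\frac23-\frac13>0.3$.

#### Part 1

Use $z^*$ and $\psi=\psi_T^*$, and regard $u$ as a function on $\mathbb R$. Define
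$$s(a)=\int_0^a\frac{dy}{u(y)\sqrt T}.$$
For a shift $\xi$, cut $\mathbb R$ into blocks $A_k$ at the points where $s\in\xi+\frac12\mathbb Z$. If $a,b$ share a block, Lemma 7(a) gives
$$\tfrac12\ge\ln\Big(1+\frac{|a-b|}{u(a)\sqrt T}\Big).$$
Hence $|a-b|\le\frac23u(a)\sqrt T$ and $u(b)^2\le3u(a)^2$.

Put $H=u\cdot\operatorname{dist}(s,\xi+\frac12\mathbb Z)$. This function lies in $[0,u/4]$, vanishes at the cuts, and is $\frac54T^{-1/2}$-Lipschitz. We view $H$ and the blocks on $\Omega$ through $z^*$. The average of $\mathbb E_qH$ over $\xi$ is $\psi/8$, so fix $\xi$ with $\mathbb E_qH\ge\psi/8$.

For independent uniform signs $\sigma_k$, let $h_\sigma=\sigma_kH$ on $A_k$, and define
$$p_\sigma=q\,(1+h_\sigma-\mathbb E_qh_\sigma)\ \ge q/2.$$
Let $m_k=\mathbb E_q[H\mathbf 1_{A_k}]$ and $\beta_k=\mathbb E_q[H^2\mathbf 1_{A_k}]$. By Lemma 7(b),
$$\sum_k\beta_k^2\le\tfrac3{256}\,\mathbb E_q\big[u(x)^4q(B(x,\tfrac23u(x)))\big]\le\frac1{81T^2},\qquad\sum_km_k^2\le\sum_kq(A_k)\beta_k\le\frac1{9T}.$$
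By Chebyshev's inequality, $\|p_\sigma-q\|_1\ge\psi/8-|\sum_k\sigma_km_k|\ge\psi/16$ with probability at least $0.99$.

Consider a tester with $n\le T/1000$ queries. The function $h_\sigma$ is also $\frac54T^{-1/2}$-Lipschitz. By (2) and (3), every duel contributes divergence at most $7/T$. So answering all duels from $q$ changes the law of the run by at most $\sqrt{7n/(2T)}<0.06$ in total variation.

After this change, only the samples carry information. Let $S=\operatorname{diag}(\beta)-mm^\top$ be the covariance matrix of the functions $H\mathbf 1_{A_k}$. Since $0\preceq S\preceq\operatorname{diag}(\beta)$, we have $\|S\|_F\le1/(9T)$. Let $\sigma'$ be an independent copy of $\sigma$, and let $\zeta$ be a standard Gaussian vector. Applying $\cosh a\le e^{a^2/2}$ twice,
$$\begin{aligned}1+\chi^2(\mathbb E_\sigma p_\sigma^{\otimes n}\|q^{\otimes n})&=\mathbb E(1+\sigma^\top S\sigma')^n\le\mathbb Ee^{n\sigma^\top S\sigma'}\le\mathbb Ee^{n\sigma^\top S\zeta}\\&\le\mathbb Ee^{n^2\|S\zeta\|^2/2}\le(1-n^2\|S\|_F^2)^{-1/2}.\end{aligned}$$
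This adds less than $0.01$ in total variation, which proves part 1.

#### Part 2

Fix an admissible $z$ with $\psi=\psi_T(z)\ge\Psi_T/2$. We will perturb $q$ by a Gaussian field. Such a field may be steep on some edges, and a tester could try to locate them from its samples. We prevent this by making the correlations local.

**Lemma 13.** *For any $z$ and $T\ge2$ there are vectors $v_x$ such that:*

- *(i) $u(x)/3\le\|v_x\|\le u(x)/2$;*
- *(ii) $\|v_x-v_y\|^2\le\frac{C\log T}T\|z(x)-z(y)\|^2$;*
- *(iii) $0\le\langle v_x,v_y\rangle\le T^{-2}$ whenever $y\notin B(x,u(x)/8)$;*
- *(iv) $\mathbb E_{x,y\sim q}\langle v_x,v_y\rangle^2\le T^{-2}$.*

*Proof.* For $k\ge0$, let $\chi_k$ be the tent function supported on $[2^{-k-1},2^{-k+1}]$ with peak $\chi_k(2^{-k})=2^{-k}$. It is $2$-Lipschitz. For $s\in(0,1]$ we have $\sum_k\chi_k(s)=s$, with at most two nonzero terms.

Since Gaussian kernels are positive semidefinite, there are unit vectors $\varphi_k(x)$ with
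$$\langle\varphi_k(x),\varphi_k(y)\rangle=\exp\big(-512\cdot4^k\,\|z(x)-z(y)\|^2\ln T/T\big).$$
Set $v_x=\frac12\bigoplus_k\chi_k(u(x))\varphi_k(x)$. This gives (i).

For (ii), at most four components differ. By Lemma 7(a) and $1-e^{-a}\le a$, each differs by at most $(2+32\sqrt{\ln T})\|z(x)-z(y)\|/\sqrt T$.

For (iii), $\chi_k(u(x))\ne0$ implies $u(x)>2^{-k-1}$. Then $\|z(x)-z(y)\|^2>4^{-k}T/256$, so the kernel is at most $T^{-2}$.

For (iv), if $y\in B(x,u(x)/8)$ then $u(y)\le\frac98u(x)$, so $\langle v_x,v_y\rangle^2\le u(x)^4/12$. By Lemma 7(b), these pairs contribute at most $1/(12T^2)$. The others contribute at most $T^{-4}$. ∎

**The alternative.** Let $F(x)=\langle\zeta,v_x\rangle$ for a standard Gaussian vector $\zeta$. With $\Phi$ the standard normal distribution function, put
$$h(x)=2\Phi\Big(\frac{F(x)}{\sqrt{1-\|v_x\|^2}}\Big)-1,\qquad p_F\propto q\,(2+h).$$
Since $\|v_x\|\le1/2$, differentiation shows that $h(x)$ is $1$-Lipschitz in each of $F(x)$ and $\|v_x\|$. Also $\mathbb Eh(x)=0$ and $\mathbb E|h(x)|\ge c\|v_x\|$.

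Gebelein's inequality (1941) says that functions of two jointly Gaussian variables are at most as correlated, in absolute value, as the variables themselves. So $1$-Lipschitz functions of $F(x)$ and $F(y)$ have covariance at most $|\langle v_x,v_y\rangle|$. By (iv), both $\mathbb E_q|h|$ and $\mathbb E_qh$ have variance at most $1/T$. For large $C_0$, with probability at least $0.99$,
$$\|p_F-q\|_1\ge\tfrac13\big(\mathbb E_q|h|-|\mathbb E_qh|\big)\ge c\psi.$$

**Simulating the samples.** Consider a tester with $1\le n\le cT/\log^3T$ queries, and let $m=300n$. For small $c$, $m\le T/1000$. Draw $X_1,\dots,X_m\sim q$ and standard normals $\xi_i$, all independently, and set
$$Y_i=F(X_i)+\sqrt{1-\|v_{X_i}\|^2}\,\xi_i.$$
Keep $X_i$ with probability $(2+\operatorname{sign}Y_i)/3$. Given $F$, this is rejection sampling from $p_F$. If the $Y_i$ are instead independent standard normals, it is rejection sampling from $q$. In either case, Markov's inequality shows that fewer than $n$ points are kept with probability at most $0.01$.

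Feed the kept points to the tester, and compare three experiments.

- $\mathsf E_0$: the $Y_i$ are independent standard normals, and duels are answered from $q$.
- $\mathsf E_1$: the $Y_i$ come from $F$, and duels are answered from $q$.
- $\mathsf E_2$: the $Y_i$ come from $F$, and duels are answered from $p_F$.

Up to error $0.01$ each, $\mathsf E_0$ is a run on $q$ and $\mathsf E_2$ is a run on $p_F$.

**From $\mathsf E_0$ to $\mathsf E_1$.** In $\mathsf E_1$, given $X$, we have $Y\sim\mathcal N(0,I+R)$. Here $R$ has zero diagonal and $R_{ij}=\langle v_{X_i},v_{X_j}\rangle$ for $i\ne j$. Let $U_i=\{j:X_j\in B(X_i,u(X_i)/2)\}$ and $U_0=\emptyset$. Call $X$ *typical* if
$$\|R\|_F\le0.01\qquad\text{and}\qquad\sum_{j\in U_i}\|v_{X_j}\|^2\le1+3\ln T\ \text{ for all }i.$$
By (iv), $\mathbb E\|R\|_F^2\le10^{-6}$. Given $X_i$, the terms with $j\ne i$ in the second condition are independent and lie in $[0,1]$. By (i) and Lemma 7(a,c), their total mean is at most $m\cdot\frac9{16}\cdot\sqrt2/T\le1$. So their sum exceeds $3\ln T$ with probability at most $e^2T^{-3}$. Thus $X$ is typical with probability at least $0.98$.

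Fix a typical $X$. Then $\mathrm{KL}(\mathcal N(0,I+R)\|\mathcal N(0,I))\le\|R\|_F^2$, so $\mathsf E_0$ and $\mathsf E_1$ are within $0.01$ in total variation.

**From $\mathsf E_1$ to $\mathsf E_2$.** In $\mathsf E_1$, the dueled edges are independent of $F$ given $X$ and $Y$. By the chain rule and (2),
$$\mathrm{KL}(\mathsf E_1\|\mathsf E_2)\le n\,\mathbb E_Y\max_{e=\{x,y\}\in E}\ell_e^{-2}\,\mathbb E\big[(h(x)-h(y))^2\mid Y\big].\tag{5}$$
Given $Y$, the vector $\zeta$ is Gaussian with covariance at most $I$ and mean $\bar\zeta=\sum_j\alpha_jv_{X_j}$, where $\alpha=(I+R)^{-1}Y$. The inner expectation in (5) is therefore at most
$$4\|v_x-v_y\|^2+2\langle v_x-v_y,\bar\zeta\rangle^2.$$

For any $x$, all indices $j$ with $X_j\in B(x,u(x)/8)$ lie in a single $U_i$. Indeed, if $i$ is one of them, then $u(X_i)\ge\frac78u(x)$, and the others lie in $B(X_i,u(x)/4)$. By (iii), every edge thus satisfies
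$$|\langle v_x-v_y,\bar\zeta\rangle|\le\|v_x-v_y\|\max_{0\le i,i'\le m}\|\zeta_{ii'}\|+T^{-2}\|\alpha\|_1,\qquad\zeta_{ii'}=\sum_{j\in U_i\cup U_{i'}}\alpha_jv_{X_j}.$$
The vector $\alpha$ is centered Gaussian with covariance $(I+R)^{-1}\preceq2I$. So $\mathbb E\|\alpha\|_1^2\le2m^2$, and each $\zeta_{ii'}$ is centered Gaussian with $\mathbb E\|\zeta_{ii'}\|^2\le V:=4(1+3\ln T)$. Any such vector has $\mathbb Ee^{\|\zeta_{ii'}\|^2/(4V)}\le\sqrt2$. Jensen's inequality then gives $\mathbb E\max\|\zeta_{ii'}\|^2=O(\log^2T)$.

By (ii) and admissibility, (5) is $O(n\log^3T/T)$. For small $c$, $\mathsf E_1$ and $\mathsf E_2$ are within $0.01$ in total variation. All the errors sum to less than $0.1$. ∎

### A.5 Proof of Corollary 6

The upper bounds are Examples 1–3. For the lower bounds, suppose that $\psi_T^*\ge\min(1,\sqrt{S/T})$ for all $T\ge2$, with $S=\Omega(1)$. Theorem 5 with $T=c^2S/\varepsilon^2$ then gives $Q(q,\varepsilon)=\Omega(S/\varepsilon^2)$. So it suffices to bound $T\psi^2$ from below when $\psi=\psi_T^*<1$. Choose $x$ with $u(x)\le\psi$. The definition of $u$ gives
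$$T^2\psi^4\,q(B(x,\psi))\ge1.\tag{6}$$

For part 1 we use geometrically growing groups, as do Canonne, Ron and Servedio (2015). Let $K$ be a power of two in $[\log_2N,2\log_2N)$. Let $L=\Theta(\log N/\log\log N)$ be maximal with $K+\dots+K^L\le N$. Form groups of sizes $K,\dots,K^L$, add the leftover points to the last group, and spread mass $1/L$ uniformly on each group. Under $z^*$ the groups are at least $\sqrt K/5$ apart. Either $T\psi^2\ge K/25\ge\sqrt L/25$, or $B(x,\psi)$ is a single group and (6) gives $T\psi^2\ge\sqrt L$.

For parts 2 and 3, let $w$ be the largest mass of a level. Distinct levels are more than $1/4$ apart under $z^*$, so $q(B(x,\psi))\le w(1+8\psi\sqrt T)\le9w\psi\sqrt T$. By (6), $T\psi^2\ge(9w)^{-2/5}$. Zipf's law has $w=O(1/\log N)$. For $\mathrm{Bernoulli}(1/3)^{\otimes d}$, the levels are the Hamming layers, so $w=O(d^{-1/2})$. All three distributions have $\max_x q(x)\le1/2$. ∎

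### A.6 Proof of Proposition 3

The second inequality follows from Lemma 13(i), (ii) and (iv).

For the first, let $v$ be feasible for $\Gamma_T$. Then $z=\sqrt T\,v$ is admissible; let $\psi=\psi_T(z)$. Points with $\|v_x\|\le2u(x)$ contribute at most $2\psi$ to $\mathbb E_q\|v_x\|$. For any other $x$, we have $u(x)<1$, and each $y\in B(x,u(x))$ has $\langle v_x,v_y\rangle\ge\|v_x\|^2/2$. Hence
$$\mathbb E_{y\sim q}\langle v_x,v_y\rangle^2\ge\frac{\|v_x\|^4}{4T^2\psi\,u(x)^3}\ge\frac{2\|v_x\|}{T^2\psi}.$$
By the last constraint of the program, these points contribute at most $\psi/2$. ∎

### A.7 Proof of Proposition 4

Partition $\Omega$ into parts of masses $w_k$, each of diameter at most $\rho$ under $z^*$. On part $k$ we have $u\le\rho/\sqrt T+(T^2\psi w_k)^{-1/3}$. Averaging gives $\psi\le\rho/\sqrt T+(T^2\psi)^{-1/3}\sum_kw_k^{2/3}$, and so
$$T\psi^2\le\max\big(4\rho^2,\ 3\|w\|_{2/3}\big).\tag{7}$$

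For part 1, let $b=\lceil\frac14\log_2\log_2N\rceil$ and group the points by $k=\lfloor j(x)/b\rfloor$. By (3), $\rho^2\le2^b=O(\log^{1/4}N)$. Since $w_k\le N2^{-kb}$, the parts with $kb\ge\log_2N$ contribute $O(1)$ to $\sum_kw_k^{2/3}$. There are $L=O(\log N/\log\log N)$ other parts, and they contribute at most $L^{1/3}$. Apply (7).

For part 2, let $\sigma^2=1+\operatorname{Var}_qz^*$, $\rho=\sigma^{1/5}$ and $s=\sigma/\rho\ge1$. Use intervals of length $\rho$ centered at $\mathbb E_qz^*+k\rho$ for $k\in\mathbb Z$. Then $\sum_kw_k(1+k^2/s^2)\le5$, and Hölder's inequality gives
$$\sum_kw_k^{2/3}\le5^{2/3}\Big(\sum_k(1+k^2/s^2)^{-2}\Big)^{1/3}=O(s^{1/3}).$$
Both terms in (7) are now $O(\sigma^{2/5})$. ∎

### A.8 Proofs for the Examples

If $T(\psi_T^*)^2\le S$ for all $T$, Theorem 1 gives $Q(q,\varepsil)=O(S/\varepsilon^2)$. Example 1 is then Proposition 4(1). For Example 2, the occurring levels are $O(\log N)$ consecutive integers, so $\operatorname{Var}_qz^*=O(\log^2N)$, and Proposition 4(2) applies.

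The Dirichlet form of the Glauber dynamics is a sum over hypercube edges:
$$\mathcal D(f)=\sum_{\{x,y\}}\frac{q(x)+q(y)}d\cdot\frac{\|f(x)-f(y)\|^2}{\ell(x,y)^2}.$$
The weights $(q(x)+q(y))/d$ sum to one.

For Example 3, (3) gives $\mathcal D(z^*)\le1$, so $\operatorname{Var}_qz^*\le1/\lambda_2$. Apply Proposition 4(2), noting that $\lambda_2\le1$ always and $\lambda_2=1/d$ for product distributions.

For Example 4, let $v$ be feasible for $\Gamma_T$. Expand $v_x=\sum_jf_j(x)a_j$ in an orthonormal eigenbasis $(f_j)$ of $I-P$ in $L^2(q)$, with vector coefficients $a_j$. The constraints give
$$\sum_j\lambda_j\|a_j\|^2=\mathcal D(v)\le\frac1T,\qquad\sum_j\|a_j\|^4\le\sum_{i,j}\langle a_i,a_j\rangle^2=\mathbb E_{x,y\sim q}\langle v_x,v_y\rangle^2\le\frac1{T^2}.$$
Use the second bound and Cauchy–Schwarz for $j\le k$, and the first bound for $j>k$. This yields
$$\big(\mathbb E_q\|v_x\|\big)^2\le\sum_j\|a_j\|^2\le\frac{\sqrt k+1/\lambda_{k+1}}T.$$
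Proposition 3 and Theorem 2 complete the proof. ∎
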